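# Minimax Bayes Regret of Thompson Sampling with a Mixture Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case Bayes regret of linear bandits whose parameter is drawn from a mixture of $L$ Gaussians, and show that Thompson sampling attains it. In $d$ dimensions, over $n$ rounds, and at noise level $\sigma$, the unknown mixture component costs $O(\sigma\sqrt{dn\log(1+L/d)})$, in place of the earlier $O(\sigma\sqrt{Ln\log n})$. Our bound also adapts to the mixture weights and to the average width of the components, and has no polynomial dependence on $L$ once $L>d$. We prove lower bounds that match it up to universal constants, logarithmic factors included, under mild conditions on $n$ and $L$. The analysis tracks a reweighted posterior covariance matrix instead of confidence sets for the latent state.

## 1 INTRODUCTION

An agent often knows that its task belongs to one of several families, without knowing which. A mixture prior expresses this knowledge, and Thompson sampling (TS) can use it at little computational cost. Hong et al. (2022) named this algorithm MixTS. Take a $d$-dimensional linear bandit with noise level $\sigma$, actions of norm at most $\kappa$, and $L$ Gaussian components with covariances at most $\lambda I$. Their main theorem bounds the $n$-round Bayes regret by

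$$
6d\sqrt{(\sigma^2+\kappa^2\lambda)\,n\log\Big(1+\frac{\kappa^2\lambda n}{\sigma^2d}\Big)\log(dn)}+2\sigma\sqrt{Ln\log n}+c_2, \tag{1}
$$

where $c_2$ is linear in $L$. They left open both a bound that depends on the mixture weights and a lower bound.

Later work has not settled these questions. Sandberg and Haghir Chehreghani (2025) found gaps in the proof of (1), and their own bound for mixtures of Gaussian processes has a term of order $L\sqrt n$. Zhu et al. (2026) showed that the factor $\sigma^2+\kappa^2\lambda$ can be replaced by $\sigma^2$ at an additive cost. However, they need a strongly log-concave prior, which rules out well-separated mixtures.

We answer both questions, with three results.

First, the Bayes regret of MixTS is at most

$$
3\sigma d\sqrt{n\log\Big(1+\frac{\kappa^2\lambda n}{\sigma^2d}\Big)}+9\sigma\sqrt{dn\log\Big(1+\frac Ld\Big)}+c_0, \tag{2}
$$

where $c_0$ is explicit and grows as $\sqrt{\log n}$. Theorem 1 is stronger than (2). It averages over the widths and ranks of the components, and replaces $L$ by $(\sum_s\sqrt{P_0(s)}-1)^2$, where $P_0$ is the vector of mixture weights.

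Second, we prove lower bounds for all algorithms (Theorem 2). They show that MixTS is minimax optimal up to a universal constant, for nearly all horizons $n\ge d$ and up to $2^d$ components. Corollary 1 gives the exact conditions.

Third, when $L\le d$, our dependence on the weights is optimal for *every* $P_0$ (Theorem 3).

## 2 SETTING

We write $[n]=\{1,\dots,n\}$ and $\|x\|_M^2=x^\top Mx$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.

A latent state $S_*\in[L]$ is drawn from $P_0$, where $P_0(s)>0$ for all $s$. Given $S_*=s$, the parameter is $\theta_*\sim\mathcal N(\theta_{0,s},\Sigma_{0,s})$. As in Hong et al. (2022), we assume $\|\theta_{0,s}\|_2\le1$ and $\Sigma_{0,s}\preceq\lambda I$. The covariances may be singular.

In round $t\in[n]$, the agent sees a nonempty compact set $\mathcal A_t\subseteq\{a\in\mathbb R^d:\|a\|_2\le\kappa\}$. This set may depend on past observations and on independent randomness. The agent chooses $A_t\in\mathcal A_t$ and observes $Y_t=A_t^\top\theta_*+\eta_t$, where $\eta_t\sim\mathcal N(0,\sigma^2)$ is independent noise and $\sigma>0$. The history $H_t$ consists of $\mathcal A_t$ and all earlier action sets, actions, and rewards. We write $\mathbb E_t[\cdot]=\mathbb E[\cdot\mid H_t]$. The Bayes regret is

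$$
\mathcal{BR}(n)=\mathbb E\Big[\sum_{t=1}^n\Big(\max_{a\in\mathcal A_t}a^\top\theta_*-A_t^\top\theta_*\Big)\Big].
$$

An *instance* is a prior together with a rule that generates the action sets. Priors with fewer than $L$ components are included, since a component can be repeated.

## 3 ALGORITHM

We analyze MixTS without modification. The posterior in round $t$ is a Gaussian mixture with weights $P_t(s)$, means $\bar\theta_{t,s}$, and covariances $\Sigma_{t,s}$. MixTS draws $S_t\sim P_t$ and $\theta_t\sim\mathcal N(\bar\theta_{t,S_t},\Sigma_{t,S_t})$. It then plays $A_t\in\arg\max_{a\in\mathcal A_t}a^\top\theta_t$, breaking ties by a fixed measurable rule.

Let $V_t=\sum_{i<t}A_iA_i^\top$. Then

$$
\Sigma_{t,s}=\Sigma_{0,s}^{1/2}G_{t,s}^{-1}\Sigma_{0,s}^{1/2},\qquad G_{t,s}=I+\sigma^{-2}\Sigma_{0,s}^{1/2}V_t\Sigma_{0,s}^{1/2}.
$$

Let $r_s$ and $\lambda_s$ be the rank and the largest eigenvalue of $\Sigma_{0,s}$. For $t\le n+1$, the matrix determinant lemma and the AM–GM inequality give

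$$
\sum_{i<t}\log\Big(1+\frac{\|A_i\|^2_{\Sigma_{i,s}}}{\sigma^2}\Big)=\log\det G_{t,s}\le J_s:=r_s\log\Big(1+\frac{\kappa^2\lambda_sn}{\sigma^2r_s}\Big), \tag{3}
$$

with $J_s=0$ if $r_s=0$. We measure the width of the prior by

$$
J=\sum_sP_0(s)J_s,\qquad J_{\max}=d\log\Big(1+\frac{\kappa^2\lambda n}{\sigma^2d}\Big).
$$

Note that $J_s\le J_{\max}$ for every $s$.

## 4 BAYES REGRET ANALYSIS

Section 4.1 describes the argument, Section 4.2 states the bound, and Section 4.3 interprets it. The proof is in Appendix A.

### 4.1 General Analysis Outline

Given $H_t$, the pairs $(S_t,\theta_t)$ and $(S_*,\theta_*)$ are independent and identically distributed. Hence, as in Russo and Van Roy (2014),

$$
\mathcal{BR}(n)=\sum_{t=1}^n\mathbb E\big[A_t^\top(\theta_t-\theta_*)\big]. \tag{4}
$$

We call round $t$ *covered* if $A_tA_t^\top$ is dominated by a regularized version of $V_t$.

**Step 1.** We bound the regret of a covered round in terms of $\|A_t\|_{K_t}$. The matrix $K_t$ resembles the posterior covariance, but the mean of a component of probability $p$ enters with weight

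$$
w(p)=\frac{p}{1+\alpha\sqrt p}
$$

instead of $p$. Here $\alpha>0$ is a parameter of the analysis. Few components can be likely at once, so discounting them costs only a constant factor. The discount is what turns $\log L$ into $\log(1+L/d)$.

**Step 2.** We sum these quantities. The uncertainty *before* an observation is not bounded by $\sigma^2$ times the information gained, because the components may be far apart. The uncertainty *after* the observation, $\|A_t\|^2_{K_{t+1}}$, does obey such a bound in expectation. We show that $K_t$ is a matrix supermartingale, and use this to pass from $K_{t+1}$ to $K_t$ on covered rounds. The loss is a constant factor.

**Step 3.** We bound the remaining rounds. Their number is bounded independently of $n$. Their regret is controlled by showing that $\theta_t$ and $\theta_*$ nearly agree on past actions.

### 4.2 Linear Bandits

The mixture weights enter our bound through

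$$
D=\sum_s\sqrt{P_0(s)}-1,\qquad \Psi=\min\Big\{\sum_sP_0(s)\log\frac1{P_0(s)},\ \log\Big(1+\frac{D^2}d\Big)\Big\}.
$$

The quantity $D^2$ is an effective number of competing components. It is less than $L$, and tends to zero as one component becomes certain.

**Theorem 1.** *For every instance and every $n\ge1$, MixTS satisfies*

$$
\mathcal{BR}(n)\le3\sigma\sqrt{dnJ}+9\sigma\sqrt{dn\Psi}+c_0,
$$

*where*

$$
c_0=18\kappa m+27\kappa d\sqrt{\lambda(d+\log n)}+51\sigma N\sqrt{J_{\max}+\log(Ln)},
$$

$$
m=\min\{d,L-1\},\qquad N=m\log\Big(1+\frac{4\kappa^2}{\sigma^2}\Big)+d\log\Big(1+\frac{\kappa^2\lambda}{\sigma^2}\Big).
$$

### 4.3 Discussion

The first term is the cost of learning within a component. Compared with (1), it saves a factor $\sqrt{(1+\kappa^2\lambda/\sigma^2)\log(dn)}$. It also replaces $J_{\max}$ by the average $J$, so a wide component with small weight contributes little to it.

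The second term is the cost of not knowing the component. It is at most $9\sigma D\sqrt n\le9\sigma\sqrt{Ln}$, so it saves a factor of order at least $\sqrt{\log n}$ for every $L$. For $L>d$ it grows only as $\sqrt{\log L}$. For example, consider a spike-and-slab prior with one component for each support of size $k$. The bound (1) contains $\sqrt{\binom dk n}$. In Theorem 1, $J\le k\log(1+\kappa^2\lambda n/(\sigma^2k))$ and $\Psi\le k\log(ed/k)$, so both leading terms are at most $\sigma\sqrt{dkn}$ up to logarithmic factors.

The term $c_0$ is a burn-in cost. Unlike $c_2$ in (1), it is polynomial only in $\min\{d,L\}$, not in $L$.

For $L=1$, our leading term improves that of Zhu et al. (2026) by a factor of order $\sqrt{1+(\log n)/d}$. Their burn-in term can be smaller than ours, notably for anisotropic covariances.

## 5 LOWER BOUNDS

The lower bounds below hold for all algorithms, including those that know the instance. The proofs are in Appendix B.

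### 5.1 Worst-Case Priors

Define

$$
\mathcal R=\underbrace{\sigma\sqrt{dnJ_{\max}}}_{\mathcal R_1}
+\underbrace{\kappa d^{3/2}\sqrt\lambda}_{\mathcal R_2}
+\underbrace{\min\Big\{\kappa n,\ \sigma\sqrt{dn\log(1+L/d)}\Big\}}_{\mathcal R_3}
+\underbrace{\kappa\min\{d,L\}}_{\mathcal R_4}.
$$

**Theorem 2.** *Let $n\ge d\ge2$ and $2\le L\le2^d$. For all $\sigma,\kappa>0$ and $\lambda\ge0$, there is an instance on which every algorithm has $\mathcal{BR}(n)\gtrsim\mathcal R$.*

The instances for $\mathcal R_3$ and $\mathcal R_4$ have a fixed finite action set. Those for $\mathcal R_1$ and $\mathcal R_2$ have action sets that depend on the history.

**Corollary 1.** *Let $d\ge2$, $2\le L\le2^d$, and $n\ge\max\{3,d\log^3n\}$. On every instance, MixTS satisfies*

$$
\mathcal{BR}(n)\lesssim\mathcal R+\kappa d\sqrt{\lambda\log n}.
$$

*If, in addition, $\log n\le d$ or $\kappa^2\lambda\log n\le\sigma^2n$, then $\mathcal{BR}(n)\lesssim\mathcal R$. In this case $\mathcal R$ is the minimax Bayes regret up to universal constants, and MixTS attains it.*

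For fixed $d,L,\sigma,\kappa,\lambda$, the conditions on $n$ hold for all large $n$.

### 5.2 Arbitrary Mixture Weights

**Theorem 3.** *Let $2\le L\le d$, let $P_0$ be any weights, and let $n\ge(\sigma/\kappa)^2\sum_s1/P_0(s)$. There is an instance with weights $P_0$, point-mass components, and a fixed action set on which every algorithm has $\mathcal{BR}(n)\ge\sigma D\sqrt n/16$.*

On this instance, Theorem 1 gives $9\sigma D\sqrt n+O(\sqrt{\log n})$ as $n\to\infty$. Thus $D$ is the right function of the weights when $L\le d$.

## 6 RELATED WORK

**Thompson sampling.** Step 1 builds on the information-ratio argument of Russo and Van Roy (2016), in the covariance form of Kalkanlı and Özgür (2020) and Hamidi and Bayati (2021). The latter allow any prior on the unit ball, but their bound depends on the prior only through its overall covariance. Neu et al. (2022) obtain $O(\sqrt{dn\log L})$, and a Shannon entropy refinement, for $L$ known models with binary rewards. That bound scales with the reward range instead of $\sigma$, and does not give the rate $\sqrt{dn\log(1+L/d)}$. The additive burn-in and the potential $\operatorname{tr}(W^{1/2})$ in our Lemma 5 come from Zhu et al. (2026).

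**Generalized entropies.** Lattimore and Szepesvári (2019), Zimmert and Lattimore (2019), and Bubeck and Sellke (2020) analyze TS through the Tsallis entropy of the optimal action. We apply a related potential to the latent state. Potentials between the Shannon and $1/2$-Tsallis entropies give the rate $\sqrt{Kn\log(N/K)}$ for adversarial bandits with $K$ arms and $N$ experts (Kale, 2014; Cesa-Bianchi et al., 2024), which motivated our choice of $w$. Our Lemma 4 adapts the relation between information and estimation error (Duncan, 1970; Guo et al., 2005) to this potential. The matrix $K_t$ and the transfer in Step 2 are, to our knowledge, new.

**Lower bounds.** For one Gaussian component, Rusmevichientong and Tsitsiklis (2010) prove a lower bound of order $d\sqrt n$. Zhu et al. (2026) prove the bound $\mathcal R_2$, of which we include a short proof for completeness. Li et al. (2019) show that changing action sets force an extra logarithmic factor in frequentist regret, and $\mathcal R_1$ is a counterpart for a Gaussian prior. For a fixed action set and a bounded parameter, that factor can be avoided (Gopalan, 2026). Chase et al. (2025) prove the tight lower bound for adversarial expert advice, whereas $\mathcal R_3$ concerns stochastic linear rewards. Theorem 3 is related to the regret frontier of Lattimore (2015) and to the prior sensitivity results of Liu and Li (2016).

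## 7 CONCLUSIONS

Under the conditions of Corollary 1, MixTS is minimax optimal for linear bandits with Gaussian mixture priors. Its regret is logarithmic in the number of components once that number exceeds the dimension, and it adapts to their weights.

Several questions remain. We have not characterized the optimal dependence on nonuniform weights when $L>d$, or the minimax regret when $L>2^d$. Our proofs use Gaussian noise, and we do not treat the reinforcement learning setting of Hong et al. (2022).

## A Upper Bound Proofs

### A.1 Useful Lemmas

Fix $\alpha>0$ and let $w(p)=p/(1+\alpha\sqrt p)$. Let $\pi$ be a distribution of a pair $(S,\theta)$, with weights $p_s>0$, conditional means $\mu_s$, and conditional covariances $C_s$. Define

$$
K(\pi)=\sum_sp_sC_s+\sum_sw(p_s)(\mu_s-\tilde\mu)(\mu_s-\tilde\mu)^\top,\qquad
\tilde\mu=\frac{\sum_sw(p_s)\mu_s}{\sum_sw(p_s)}.
$$

We write $K_t$ for this matrix when $\pi$ is the posterior given $H_t$.

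**Lemma 1.** *For every $M\succeq0$,*

$$
\operatorname{tr}(MK(\pi))=\sum_sp_s\operatorname{tr}(MC_s)+\min_{b_0\in\mathbb R^d}\sum_sw(p_s)\|\mu_s-b_0\|_M^2, \tag{5}
$$

$$
\operatorname{tr}(MK(\pi))=\min_{b_0,\dots,b_L\in\mathbb R^d}\Big\{\mathbb E_\pi\|\theta-b_S\|_M^2+\frac1\alpha\sum_s\sqrt{p_s}\,\|b_s-b_0\|_M^2\Big\}. \tag{6}
$$

*If $\pi_{\mathcal F}$ and $\pi_{\mathcal G}$ are the posteriors given $\sigma$-algebras $\mathcal F\subseteq\mathcal G$, then $\mathbb E[K(\pi_{\mathcal G})\mid\mathcal F]\preceq K(\pi_{\mathcal F})$.*

*Proof.* The minimum in (5) is attained at $b_0=\tilde\mu$. For (6), write

$$
\mathbb E_\pi\|\theta-b_S\|_M^2=\sum_sp_s\big(\operatorname{tr}(MC_s)+\|\mu_s-b_s\|_M^2\big)
$$

and minimize over each $b_s$ using

$$
\min_b\big\{p\|\mu-b\|_M^2+\gamma\|b-b_0\|_M^2\big\}=\frac{p\gamma}{p+\gamma}\|\mu-b_0\|_M^2.
$$

For $\gamma=\sqrt p/\alpha$, the coefficient is $w(p)$, so (6) reduces to (5).

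For the last claim, take $\mathcal F$-measurable minimizers of (6) for $\pi_{\mathcal F}$ and use them as candidates for $\pi_{\mathcal G}$. Condition on $\mathcal F$. The first term is preserved by the tower rule, and the second cannot increase because the square root is concave. This holds for every $M\succeq0$, which gives the matrix inequality. ∎

Since $w(p)\le p$, equation (5) also shows that $K(\pi)\preceq\operatorname{Cov}_\pi(\theta)$. In particular, $K_t$ is integrable.

**Lemma 2.** *Let $(S,\theta)\sim\pi$, and let $X\in\mathbb R^d$ be a bounded random vector that may depend on $(S,\theta)$. Then*

$$
\mathbb E\big[(X-\mathbb EX)^\top\theta\big]\le\sqrt{\Big(d+2\alpha\Big(\sum_s\sqrt{p_s}-1\Big)\Big)\,\mathbb E\|X\|^2_{K(\pi)}}.
$$

*Proof.* Let $\tilde X=X-\mathbb EX$ and $M=\mathbb E[\tilde X\tilde X^\top]$. Let $b_0,\dots,b_L$ attain the minimum in (6). Since $\tilde X$ is centered,

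$$
\mathbb E[\tilde X^\top\theta]=\mathbb E[\tilde X^\top(\theta-b_S)]+\sum_s\mathbb E\big[(\mathbb 1\{S=s\}-p_s)\,\tilde X^\top(b_s-b_0)\big].
$$

Almost surely $\tilde X$ lies in the range of $M$, and $\mathbb E\|\tilde X\|^2_{M^+}\le d$, where $M^+$ is the pseudoinverse. By the Cauchy–Schwarz inequality, the right side is at most

$$
\sqrt{d\,\mathbb E\|\theta-b_S\|_M^2}+\sum_s\sqrt{p_s(1-p_s)}\,\|b_s-b_0\|_M
\le\sqrt{\Big(d+\alpha\sum_s\sqrt{p_s}(1-p_s)\Big)\operatorname{tr}(MK(\pi))}.
$$

To finish, use $\sqrt p(1-p)\le2(\sqrt p-p)$ and $M\preceq\mathbb E[XX^\top]$. ∎

The entropy that goes with $w$ is

$$
F(p)=\sum_sf(p_s),\qquad f(p)=4p\log\frac{\alpha+p^{-1/2}}{\alpha+1}.
$$

**Lemma 3.** *On $(0,1]$, we have $f\ge0$ and $-p^2f''(p)\ge w(p)$. For $p\le1/2$, we have $f(p)\ge w(p)$. Moreover,*

$$
F(P_0)\le\min\Big\{2\sum_sP_0(s)\log\frac1{P_0(s)},\ 4\log\Big(1+\frac D\alpha\Big)\Big\}.
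$$

*Proof.* The ratio inside the logarithm lies in $[1,p^{-1/2}]$. This gives $f\ge0$ and the first bound on $F(P_0)$. Jensen's inequality gives $F(P_0)\le4\log\frac{\alpha+1+D}{\alpha+1}$, and hence the second bound.

With $y=\alpha\sqrt p$, differentiation gives

$$
-p^2f''(p)=\frac{p(2+y)}{(1+y)^2}\ge w(p).
$$

Finally, $\log x\ge1-1/x$ gives $f(p)\ge4(1-\sqrt p)\,w(p)$, which is at least $w(p)$ for $p\le1/2$. ∎

**Lemma 4.** $\displaystyle\sum_{t=1}^n\mathbb E\|A_t\|^2_{K_{t+1}}\le\sigma^2\big(J+2F(P_0)\big).$

*Proof.* Condition on $H_t$ and $A_t=a$. Conditioning on $A_t$ does not change the posterior. Let $x=a^\top\theta_*$, and realize $Y_t$ as the endpoint of the process

$$
Y(u)=ux+\sigma B(u),\qquad u\in[0,1],
$$

where $B$ is an independent Brownian motion. The posterior given the path up to time $u$ depends only on $Y(u)$. Denote its weights by $p_s(u)$ and its matrix by $K(u)$, so that $K(1)=K_{t+1}$. Under this posterior, let $\mu_s(u)$ and $v_s(u)$ be the mean and variance of $x$ in component $s$, and let $\bar\mu=\sum_sp_s\mu_s$.

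By Lemma 1, $\mathbb E[a^\top K(u)a]$ is nonincreasing in $u$. Together with (5), this gives

$$
\mathbb E[a^\top K_{t+1}a]\le\mathbb E\int_0^1\sum_sp_sv_s\,du+\mathbb E\int_0^1\sum_sw(p_s)(\mu_s-\bar\mu)^2\,du. \tag{7}
$$

The variance $v_s(u)=v_s(0)/(1+uv_s(0)/\sigma^2)$ is deterministic, and $\mathbb E\,p_s(u)=P_t(s)$. Therefore the first term of (7) equals

$$
\sigma^2\sum_sP_t(s)\log\big(1+\sigma^{-2}\|a\|^2_{\Sigma_{t,s}}\big).
$$

For the second term, note that $p_s(u)$ is proportional to $q_s(u,Y(u))$, where

$$
q_s(u,y)=P_t(s)\,\mathbb E\Big[\exp\Big(\frac{xy}{\sigma^2}-\frac{ux^2}{2\sigma^2}\Big)\,\Big|\,S_*=s\Big].
$$

This function is smooth and positive. It satisfies $\partial_uq_s+\frac{\sigma^2}2\partial_y^2q_s=0$ and $\partial_yq_s=\sigma^{-2}q_s\mu_s$. Itô's formula gives $dq_s=\sigma^{-2}q_s\mu_s\,dY$, and after normalization,

$$
dp_s=\sigma^{-2}p_s(\mu_s-\bar\mu)\,(dY-\bar\mu\,du).
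$$

In the filtration of $Y$, the process $Y(u)-\int_0^u\bar\mu$ is a continuous martingale with quadratic variation $\sigma^2u$. By Itô's formula again,

$$
F(p(u))+\frac1{2\sigma^2}\int_0^u\sum_s\big(-p_s^2f''(p_s)\big)(\mu_s-\bar\mu)^2
$$

is a local martingale. It is nonnegative, so it is a supermartingale. By Lemma 3, the second term of (7) is then at most $2\sigma^2(F(P_t)-\mathbb EF(P_{t+1}))$.

Now remove the conditioning and sum over $t$. Since $P_t(s)=\mathbb P(S_*=s\mid H_t,A_t)$, the first terms sum to $\sigma^2\,\mathbb E\log\det G_{n+1,S_*}$, which is at most $\sigma^2J$ by (3). The second terms telescope to at most $2\sigma^2F(P_0)$. ∎

The second inequality of the next lemma follows the argument of Zhu et al. (2026).

**Lemma 5.** *Let $W\succ0$, $\tau>0$, and $W_t=(W^{-1}+\tau^{-2}V_t)^{-1}$. Let $\mathcal T=\{t\in[n]:\|A_t\|_{W_t}>\tau\}$. For every sequence of actions of norm at most $\kappa$,*

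$$
|\mathcal T|\le4\log\det(I+\kappa^2W/\tau^2),\qquad\sum_{t\in\mathcal T}\|A_t\|_{W_t}\le4\kappa\operatorname{tr}(W^{1/2}).
$$

*Proof.* Let $a=A_t$ and $y=\|a\|^2_{W_t}$. By the Sherman–Morrison formula, $W_t-W_{t+1}=W_taa^\top W_t/(\tau^2+y)$. For a smooth, increasing, concave function $\phi$, the map $W\mapsto\operatorname{tr}\phi(W)$ is concave with gradient $\phi'(W)$. Hence

$$
\operatorname{tr}\phi(W_t)-\operatorname{tr}\phi(W_{t+1})\ge\frac{a^\top W_t^2\phi'(W_t)a}{\tau^2+y}\ge0.
$$

First take $\phi(x)=\log(1+\kappa^2x/\tau^2)$. By the Cauchy–Schwarz inequality, the numerator satisfies

$$
a^\top W_t^2(\tau^2\kappa^{-2}I+W_t)^{-1}a\ge\frac{y^2}{\tau^2+y}.
$$

So the decrease is at least $1/4$ for $t\in\mathcal T$.

Next take $\phi(x)=\sqrt x$. By Jensen's inequality, the numerator is $\frac12a^\top W_t^{3/2}a\ge y^{3/2}/(2\kappa)$. So the decrease is at least $\sqrt y/(4\kappa)$ for $t\in\mathcal T$.

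Both potentials are nonnegative, and summing over $t$ proves the claims. ∎

**Lemma 6.** $\displaystyle\mathbb E\max_{t\in[n]}\|\theta_t-\theta_*\|^2_{V_t}\le32\sigma^2\big(J_{\max}+\log(Ln)\big).$

*Proof.* Fix $t$. Let $\nu$ be the prior of $\theta_*$, and let $\mathbb Q$ be the law of $H_t$ when the same algorithm faces the parameter $0$. Under a parameter $\theta$, the density of $H_t$ with respect to $\mathbb Q$ is

$$
\mathcal L(\theta)=\exp\Big(\sigma^{-2}\theta^\top\sum_{i<t}A_iY_i-\frac{\|\theta\|^2_{V_t}}{2\sigma^2}\Big).
$$

Let $\bar{\mathcal L}=\int\mathcal L\,d\nu$ and $\rho(\theta)=\mathcal L(\theta)/\bar{\mathcal L}$. The triple $(\theta_*,\theta_t,H_t)$ has density $\mathcal L(\theta_*)\mathcal L(\theta_t)/\bar{\mathcal L}$ with respect to $\nu\otimes\nu\otimes\mathbb Q$.

Put $X=\|\theta_t-\theta_*\|^2_{V_t}/(8\sigma^2)$. Then

$$
e^X\sqrt{\mathcal L(\theta_*)\mathcal L(\theta_t)}=\mathcal L\Big(\frac{\theta_*+\theta_t}2\Big).
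$$

The right side integrates to one under $\mathbb Q$, so $\mathbb E\big[e^X/\sqrt{\rho(\theta_*)\rho(\theta_t)}\big]=1$. By Hölder's inequality, and because $\rho(\theta_t)$ and $\rho(\theta_*)$ have the same law,

$$
\mathbb Ee^{X/4}\le\Big(\mathbb E\big[(\rho(\theta_*)\rho(\theta_t))^{1/6}\big]\Big)^{3/4}\le\Big(\mathbb E\big[\rho(\theta_*)^{1/3}\big]\Big)^{3/4}. \tag{8}
$$

To bound the last expectation, condition on $S_*=s$ and write $\theta_*=\theta_{0,s}+\Sigma_{0,s}^{1/2}Z$ with $Z\sim\mathcal N(0,I)$. Given $H_t$, we have $Z\sim\mathcal N(\hat z,G^{-1})$, where $G=G_{t,s}\succeq I$ and $\hat z$ is a function of $H_t$. Keeping only component $s$ in $\bar{\mathcal L}$ gives $\rho(\theta_*)\le\rho_s/P_0(s)$, where $\rho_s$ is the ratio of the posterior and prior densities of $Z$. By (3),

$$
\rho_s=\sqrt{\det G}\,\exp\Big(\tfrac12\|Z\|_2^2-\tfrac12\|Z-\hat z\|_G^2\Big)
\le\exp\Big(\tfrac12J_{\max}+\hat z^\top(Z-\hat z)+\tfrac12\|\hat z\|_2^2\Big).
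$$

Integrating over $Z$ given $H_t$ yields

$$
\mathbb E[\rho_s^{1/3}\mid H_t,S_*=s]\le\exp\Big(\tfrac16J_{\max}+\tfrac29\|\hat z\|_2^2\Big).
$$

We control $\hat z$ by the method of mixtures (see Abbasi-Yadkori et al., 2011). For fixed $g\in\mathbb R^d$, the tower rule applied to $e^{g^\top Z}$ gives

$$
\mathbb E\Big[\exp\Big(g^\top\hat z-\tfrac12g^\top(I-G^{-1})g\Big)\,\Big|\,S_*=s\Big]=1.
$$

Average this identity over $g\sim\mathcal N(0,I)$. With $M=2I-G^{-1}$, we get

$$
\mathbb E\Big[(\det M)^{-1/2}\exp\big(\tfrac12\|\hat z\|^2_{M^{-1}}\big)\,\Big|\,S_*=s\Big]=1.
$$

Since $M\preceq2I$ and $M\preceq G$, it follows that $\mathbb E[e^{\|\hat z\|_2^2/4}\mid S_*=s]\le e^{J_{\max}/2}$. As $2/9\le1/4$,

$$
\mathbb E[\rho(\theta_*)^{1/3}]\le e^{2J_{\max}/3}\sum_sP_0(s)^{2/3}\le L^{1/3}e^{2J_{\max}/3}.
$$

Now (8) gives $\mathbb E\exp\big(\|\theta_t-\theta_*\|_{V_t}^2/(32\sigma^2)\big)\le L^{1/4}e^{J_{\max}/2}$. Sum over $t$ and apply Jensen's inequality. ∎

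### A.2 Proof of Theorem 1

The bound is continuous in $\lambda$, which is only an upper bound on the covariances. So we may assume $\lambda>0$. Label the states so that $P_0(1)$ is largest. Set $\alpha=d/D$ if $L\ge2$, and $\alpha=1$ if $L=1$. In both cases $\alpha D\le d$, and Lemma 3 gives $F(P_0)\le4\Psi$.

Let $\Pi$ be the orthogonal projection onto the span of the vectors $\theta_{0,s}-\theta_{0,1}$. Its rank is at most $m$. Define

$$
\Lambda=\lambda I+4\Pi,\qquad U_t=\sigma^2\Lambda^{-1}+V_t,\qquad E_t=\{\|A_t\|_{U_t^{-1}}\le1\}.
$$

Round $t$ is covered when $E_t$ occurs, and then $A_tA_t^\top\preceq U_t$. We split (4) as $\mathcal{BR}(n)=T_1+T_2$, where

$$
T_1=\sum_t\mathbb E\big[\mathbb 1\{E_t\}A_t^\top(\theta_t-\theta_*)\big],\qquad
T_2=\sum_t\mathbb E\big[\mathbb 1\{\bar E_t\}A_t^\top(\theta_t-\theta_*)\big].
$$

**Step 1.** Let $X_t=\mathbb 1\{E_t\}A_t$. Given $H_t$, this vector is independent of $\theta_*$, and $\mathbb E_t\theta_*=\mathbb E_t\theta_t$. Hence

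$$
\mathbb E_t[X_t^\top(\theta_t-\theta_*)]=\mathbb E_t[(X_t-\mathbb E_tX_t)^\top\theta_t],
$$

and Lemma 2 applies to $(S_t,\theta_t)$. Since $\mathbb E\sqrt{P_t(s)}\le\sqrt{P_0(s)}$,

$$
\mathbb E\Big[d+2\alpha\Big(\sum_s\sqrt{P_t(s)}-1\Big)\Big]\le d+2\alpha D\le3d.
$$

The Cauchy–Schwarz inequality now gives

$$
T_1\le\sqrt{3dn\sum_t\mathbb E\|X_t\|^2_{K_t}}. \tag{9}
$$

**Step 2.** By Lemma 1, $\Delta_t=K_t-\mathbb E[K_{t+1}\mid H_t,A_t]$ is positive semidefinite. Since $X_tX_t^\top\preceq U_t$ and $U_{t+1}=U_t+A_tA_t^\top$,

$$
\begin{aligned}
\mathbb E\|X_t\|^2_{K_t}
&\le\mathbb E\|A_t\|^2_{K_{t+1}}+\mathbb E\operatorname{tr}(U_t\Delta_t)\\
&=2\,\mathbb E\|A_t\|^2_{K_{t+1}}+\mathbb E\operatorname{tr}(U_tK_t)-\mathbb E\operatorname{tr}(U_{t+1}K_{t+1}).
\end{aligned}
$$

Sum over $t$, and use Lemma 4 and $U_{n+1}\succeq U_1=\sigma^2\Lambda^{-1}$. This gives

$$
\sum_t\mathbb E\|X_t\|^2_{K_t}\le2\sigma^2(J+2F(P_0))+\sigma^2\operatorname{tr}\big(\Lambda^{-1}(K_1-\mathbb EK_{n+1})\big).
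$$

For $K_1$, apply (5) with the candidate $b_0=\theta_{0,1}$. For $K_{n+1}$, use $\mathbb EK_{n+1}\succeq\mathbb E\Sigma_{n+1,S_*}$. The last trace is then at most

$$
\mathbb E\operatorname{tr}\big(\Lambda^{-1}(\Sigma_{0,S_*}-\Sigma_{n+1,S_*})\big)+\sum_{s\ge2}w(P_0(s))\,\|\theta_{0,s}-\theta_{0,1}\|^2_{\Lambda^{-1}}.
$$

Because $\Sigma_{0,s}^{1/2}\Lambda^{-1}\Sigma_{0,s}^{1/2}\preceq I$, the first term is at most

$$
\mathbb E\operatorname{tr}(I-G_{n+1,S_*}^{-1})\le\mathbb E\log\det G_{n+1,S_*}\le J.
$$

In the second term, each squared norm is at most $1$ and each $P_0(s)$ is at most $1/2$. By Lemma 3, this term is at most $F(P_0)$. Therefore $\sum_t\mathbb E\|X_t\|^2_{K_t}\le3\sigma^2(J+2F(P_0))$, and (9) yields

$$
T_1\le3\sigma\sqrt{dn(J+8\Psi)}\le3\sigma\sqrt{dnJ}+9\sigma\sqrt{dn\Psi}.
$$

**Step 3.** Apply Lemma 5 with $W=\Lambda$ and $\tau=\sigma$, so that $W_t=\sigma^2U_t^{-1}$. It shows that the number of uncovered rounds is at most $4\log\det(I+\kappa^2\Lambda/\sigma^2)\le4N$.

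Let $\xi_t=\theta_t-\theta_{0,S_t}$ and $\xi_*=\theta_*-\theta_{0,S_*}$. Lemma 5 is deterministic, so we may apply it again on each sample path, this time with

$$
R=\max_t\|\xi_t-\xi_*\|_2,\qquad\tau=\max_t\|\theta_t-\theta_*\|_{V_t},\qquad W=4\Pi+R^2I.
$$

If $R$ or $\tau$ is zero, replace it by a positive number and let that number tend to zero.

The vector $\theta_{0,S_t}-\theta_{0,S_*}$ lies in the range of $\Pi$ and has norm at most $2$. Thus $\|\theta_t-\theta_*\|_{W^{-1}}\le2$, and so $\|\theta_t-\theta_*\|^2_{W_t^{-1}}\le5$. Separating the uncovered rounds according to whether $\|A_t\|_{W_t}\le\tau$, we obtain

$$
\sum_t\mathbb 1\{\bar E_t\}A_t^\top(\theta_t-\theta_*)
\le\sqrt5\sum_t\mathbb 1\{\bar E_t\}\|A_t\|_{W_t}
\le\sqrt5\,\big(4N\tau+4\kappa(2m+dR)\big).
$$

Each $\xi_t$ has the same marginal law as $\xi_*$, so $\mathbb E\exp(\|\xi_t\|_2^2/(4\lambda))\le2^{d/2}$. It follows that $\mathbb E\max_t\|\xi_t\|_2^2\le4\lambda(d+\log n)$. Since $\mathbb E\|\xi_*\|_2^2\le\lambda d$, we get $\mathbb ER\le3\sqrt{\lambda(d+\log n)}$. Lemma 6 gives $\mathbb E\tau\le\sigma\sqrt{32(J_{\max}+\log(Ln))}$. Hence $T_2\le c_0$, which completes the proof. ∎

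## B Lower Bound Proofs

### B.1 Useful Lemmas

**Lemma 7.** *Let $u_1,\dots,u_M\in\mathbb R^b$ be unit vectors with $(u_i^\top u_j)^2\le1/k$ for $i\ne j$, where $3/2\le k\le3M/4$. Let $g\ge1$ be an integer with $gb\le d$ and $M^g\le L$. There is an instance with point-mass components and a fixed action set on which every algorithm has*

$$
\mathcal{BR}(n)\gtrsim\min\Big\{\kappa n,\ \sigma g\sqrt{nk\log(M/k)}\Big\}.
$$

*Proof.* Let $\Delta=\min\{\kappa/g,\ \frac\sigma2\sqrt{k\log(M/k)/n}\}$. Draw $(s_1,\dots,s_g)$ uniformly from $[M]^g$ and set

$$
\theta_*=\frac{\Delta\sqrt g}\kappa(u_{s_1},\dots,u_{s_g}),
$$

padded with zeros. Its norm is at most $1$. The actions are all vectors $\frac\kappa{\sqrt g}(u_{i_1},\dots,u_{i_g})$. The mean reward is $\Delta\sum_ju_{i_j}^\top u_{s_j}$, so the regret is a sum over the $g$ blocks. It suffices to show that each block contributes $\gtrsim n\Delta$.

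Fix a block and condition on the latent indices of the other blocks. Their contribution to the reward is then known and can be subtracted. What remains is a randomized algorithm for an $M$-armed bandit in which arm $i$ has mean $\Delta u_i^\top u_s$ and $s$ is uniform. Let $\mathbb P_s$ be the law of the interaction given $s$, and let $\mathbb Q$ be the law when all means are zero. Let $B_s$ be the event that arm $s$ is pulled more than $n/k$ times. At most $k$ of these events can occur together, so $\sum_s\mathbb Q(B_s)\le k$.

Define $\mathbb P'_s$ like $\mathbb P_s$, except that all means are zero starting from the pull that triggers $B_s$. Then $\mathbb P'_s(B_s)=\mathbb P_s(B_s)$. Let $\mu_t$ be the mean in round $t$ under $\mathbb P_s'$. It is determined before the reward of round $t$ is drawn, and $\sum_t\mu_t^2\le2n\Delta^2/k$ on every path.

The squared likelihood ratio $(d\mathbb P'_s/d\mathbb Q)^2$ equals $\exp(\sum_t\mu_t^2/\sigma^2)$ times the likelihood ratio for the means $2\mu_t$. Therefore

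$$
\mathbb E_{\mathbb Q}\big[(d\mathbb P'_s/d\mathbb Q)^2\big]\le\exp\Big(\frac{2n\Delta^2}{k\sigma^2}\Big)\le\sqrt{M/k}.
$$

Two applications of the Cauchy–Schwarz inequality give

$$
\frac1M\sum_s\mathbb P_s(B_s)\le\Big(\frac Mk\Big)^{1/4}\frac1M\sum_s\sqrt{\mathbb Q(B_s)}\le\Big(\frac kM\Big)^{1/4}\le\Big(\frac34\Big)^{1/4}.
$$

Outside $B_s$, the other arms are pulled at least $n/3$ times, and each such pull costs at least $(1-\sqrt{2/3})\Delta$. So the block contributes $\gtrsim n\Delta$. ∎

**Lemma 8.** *If $d\ge2$ and $2\le L\le2^d$, the parameters of Lemma 7 can be chosen so that $g^2k\log(M/k)\gtrsim d\log(1+L/d)$.*

*Proof.* Suppose first that $L\le d$ or $d\le8$. Take $g=1$, a set of $M=\min\{d,L\}$ orthonormal vectors, and $k=3M/4$. The claim follows from $M\ge L/32$ and $L\ge d\log(1+L/d)$.

For the other cases we use the construction of DeVore (2007). Given $b\ge9$, let $q\ge3$ be the largest prime not exceeding $\sqrt b$. By Bertrand's postulate, $q\ge\sqrt b/2$. Consider the $q^3$ polynomials of degree at most two over $\mathbb F_q$. Their graphs have $q$ points each, and two distinct graphs share at most two points. The normalized indicator vectors of the graphs lie in $\mathbb R^{q^2}\subseteq\mathbb R^b$ and have pairwise inner products in $[0,2/q]$. We may therefore take $k=q^2/4\ge\max\{9/4,b/16\}$.

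If $d\ge9$ and $d<L\le d^2$, take $g=1$, $b=d$, and $M=\min\{L,q^3\}$. Then

$$
M/k\ge\min\{4L/d,\,2\sqrt d\}\ge2\sqrt{L/d}\ge\max\big\{2,\sqrt{1+L/d}\big\},
$$

and the claim follows.

If $d\ge9$ and $L>d^2$, let $g$ be the largest integer in $[1,d/9]$ with $(d/g)^{2g}\le L$. Take $b=\lfloor d/g\rfloor$ and $M=q^3\le(d/g)^2$. Then $M/k=4q\ge\sqrt{d/g}$, so

$$
g^2k\log(M/k)\gtrsim dg\log(d/g).
$$

By the maximality of $g$, one of two cases holds. If $g+1>d/9$, then $g\log(d/g)\gtrsim d\ge\log L$. Otherwise $\log L<2(g+1)\log\frac d{g+1}\le4g\log(d/g)$. In both cases $g\log(d/g)\gtrsim\log L\ge\log(1+L/d)$. ∎

### B.2 Proof of Theorem 2

Since $\mathcal R\le4\max_i\mathcal R_i$, it suffices to give one instance for each term.

**Terms $\mathcal R_1$ and $\mathcal R_2$.** Both vanish if $\lambda=0$, so let $\lambda>0$. Use the prior $\mathcal N(0,\lambda I)$, and denote the posterior by $\mathcal N(\bar\theta_t,\Sigma_t)$. For a parameter $\varepsilon>0$, let

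$$
\mathcal A_t=\{a:\|a\|_2\le\kappa,\ a^\top\bar\theta_t=0,\ \|a\|_{\Sigma_t}\le\varepsilon\}.
$$

Given $H_t$, every action has expected reward zero.

Let $i_t$ be the number of eigenvalues of $\Sigma_t$ that are below $\varepsilon^2/\kappa^2$. Intersect the span of the remaining eigenvectors with $\bar\theta_t^\perp$. This subspace has dimension $j_t\ge d-i_t-1$. On it, $\|a\|_{\Sigma_t}\le\varepsilon$ implies $\|a\|_2\le\kappa$. The best action in this subspace therefore has mean reward distributed as $\varepsilon\|Z\|_2$, where $Z\sim\mathcal N(0,I_{j_t})$. Since $\sqrt{j_t}\,\|Z\|_2\ge\|Z\|_1$, the conditional regret in round $t$ is at least $\varepsilon\sqrt{2j_t/\pi}$.

For $\mathcal R_1$, let $x=\kappa^2\lambda n/(\sigma^2d)$ and $\varepsilon^2=\sigma^2d\log(1+x)/(8n)$. By the identity in (3),

$$
\det(\lambda\Sigma_t^{-1})<\exp(n\varepsilon^2/\sigma^2)=(1+x)^{d/8}.
$$

All eigenvalues of $\lambda\Sigma_t^{-1}$ are at least $1$, and $i_t$ of them exceed

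$$
\frac{\kappa^2\lambda}{\varepsilon^2}=\frac{8x}{\log(1+x)}\ge\sqrt{1+x}.
$$

Hence $i_t<d/4$. Because $i_t$ is an integer and $d\ge2$, this gives $j_t\ge d/2$. Thus

$$
\mathcal{BR}(n)\ge n\varepsilon\sqrt{d/\pi}=\mathcal R_1/\sqrt{8\pi}.
$$

For $\mathcal R_2$, let $\varepsilon=\kappa\sqrt\lambda$. Then $i_t\le\operatorname{rank}(V_t)\le t-1$, so

$$
\mathcal{BR}(n)\ge\kappa\sqrt{2\lambda/\pi}\sum_{t=1}^{d-1}\sqrt{d-t}\gtrsim\mathcal R_2.
$$

**Term $\mathcal R_3$.** Combine Lemmas 7 and 8.

**Term $\mathcal R_4$.** Let $M=\min\{d,L\}$. Draw $\theta_*$ uniformly from $e_1,\dots,e_M$, and let the actions be $\kappa e_1,\dots,\kappa e_M$. Until the optimal action is first played, the rewards are pure noise. Couple the interaction with one in which all rewards are pure noise, and are therefore independent of $\theta_*$. This shows that the optimal action is played within the first $t$ rounds with probability at most $t/M$. Hence

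$$
\mathcal{BR}(n)\ge\kappa\sum_{t=1}^M(1-t/M)\ge\kappa M/4.\qquad∎
$$

### B.3 Proof of Corollary 1

The assumptions imply $n\ge d$, so Theorem 2 applies and only the upper bounds need proof. Define

$$
z=\frac{\kappa^2\lambda}{\sigma^2},\qquad\ell=J_{\max}+\log(Ln)\ge1,
$$

$$
Q=\sigma\sqrt{dn\big(J_{\max}+\log(1+L/d)\big)},\qquad B=\kappa m+\kappa d\sqrt{\lambda(d+\log n)}.
$$

**Step 1.** We show that $\mathcal{BR}(n)\lesssim Q+B$. By Theorem 1, it suffices to bound $\sigma N\sqrt\ell$. The inequality $\log(1+y)\le\sqrt y$ gives $\log(1+4\kappa^2/\sigma^2)\le\log\ell+2\kappa/(\sigma\sqrt\ell)$. Hence

$$
\sigma N\sqrt\ell\le2\kappa m+\sigma m\sqrt\ell\log\ell+\sigma d\sqrt\ell\log(1+z). \tag{10}
$$

Suppose that $z>n$. Then $\ell\lesssim d\log z$ and $\log\ell\lesssim\log z$. The last two terms of (10) are therefore

$$
\lesssim\sigma d^{3/2}\log^{3/2}z\lesssim\sigma d^{3/2}\sqrt z\le B.
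$$

Suppose that $z\le n$. Then $\log\ell\lesssim\log n$. Since $1\le m\le\min\{L,n\}$,

$$
\ell\le J_{\max}+\log(1+L/m)+2\log n\lesssim\big(J_{\max}+\log(1+L/m)\big)\log n.
$$

We also have $m\log^3n\le n$ and $m\log(1+L/m)\le d\log(1+L/d)$. So the second term of (10) is $\lesssim Q$. The third is at most

$$
\sigma d\log(1+n)\sqrt{J_{\max}}+\sigma d\sqrt{z\log(Ln)}\lesssim Q+B.
$$

**Step 2.** We account for the minimum in $\mathcal R_3$. Note that $B\le\mathcal R_2+\mathcal R_4+\kappa d\sqrt{\lambda\log n}$.

If $zn\ge d$, then $J_{\max}\ge d\log2\ge\log(1+L/d)$, and so $Q\lesssim\mathcal R_1$.

If $zn<d$, then $J_{\max}\ge zn/2$, and so $\mathcal R_1\gtrsim\kappa n\sqrt{\lambda d}$. In this case we also have the trivial bound

$$
\mathcal{BR}(n)\le2\kappa n\,\mathbb E\|\theta_*\|_2\le2\kappa n(1+\sqrt{\lambda d})\lesssim\kappa n+\mathcal R_1.
$$

Taking the better of this bound and Step 1 proves the first claim.

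**Step 3.** We absorb $\kappa d\sqrt{\lambda\log n}$ under the additional assumption. If $\log n\le d$, it is at most $\mathcal R_2$. If $zn<d$, it is at most $\kappa n\sqrt{\lambda d}\lesssim\mathcal R_1$. If $zn\ge d$ and $\kappa^2\lambda\log n\le\sigma^2n$, it is at most $\sigma d\sqrt n\lesssim\mathcal R_1$. ∎

### B.4 Proof of Theorem 3

Write $p_s=P_0(s)$ and order the states so that $p_1\ge\dots\ge p_L$. For even $s$, let $\Delta_s=\sigma/(2\sqrt{np_s})$. The actions are $0$ and the vectors $\kappa e_s$ for even $s$. Every odd state has the parameter

$$
\theta^\circ=-\kappa^{-1}\sum_{s\text{ even}}\Delta_se_s.
$$

The parameter of an even state $s$ is obtained from $\theta^\circ$ by reversing the sign of coordinate $s$. The assumption on $n$ ensures that all these parameters have norm at most $1$.

Let $N_s$ be the number of times $\kappa e_s$ is played. Write $\mathbb E_\circ$ for expectation under $\theta^\circ$, and $\mathbb E_s$ for expectation under an even state $s$. The odd states have total probability at least $1/2$, so

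$$
\mathcal{BR}(n)\ge\sum_{s\text{ even}}\Delta_s\Big(\tfrac12\mathbb E_\circ N_s+p_s(n-\mathbb E_sN_s)\Big).
$$

We claim that each bracket is at least $np_s/4$. This is immediate if $\mathbb E_\circ N_s\ge np_s/2$. Otherwise, the Kullback–Leibler divergence of the law under $\theta^\circ$ from the law under state $s$ is $2\Delta_s^2\,\mathbb E_\circ N_s/\sigma^2\le1/4$. Pinsker's inequality and $p_s\le1/2$ then give

$$
\mathbb E_sN_s\le n/4+n/\sqrt8\le3n/4,
$$

which proves the claim. Since the weights are nonincreasing,

$$
\mathcal{BR}(n)\ge\frac{\sigma\sqrt n}8\sum_{s\text{ even}}\sqrt{p_s}\ge\frac{\sigma\sqrt n}{16}\sum_{s\ge2}\sqrt{p_s}\ge\frac{\sigma D\sqrt n}{16}.\qquad∎
$$
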